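\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ropt}{\rho_{\rm opt}}
\newcommand{\topt}{t_{\rm opt}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Convergence Bounds for Optimal SOR for Consistently Ordered 2-Cyclic Matrices with General Complex Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

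\begin{abstract}
\noindent
Hocking and Greif bounded the asymptotic convergence rate of SOR with an optimal complex relaxation parameter for consistently ordered 2-cyclic matrices whose Jacobi eigenvalues lie on a line segment, and asked when the speed of SOR survives for other spectra. We remove the assumption that the eigenvalues are collinear. For every nonzero Jacobi spectrum whose convex hull does not contain $1$, a condition necessary for convergence, we give an explicit geometric quantity $\Phi_*$ such that the optimal spectral radius $\rho$ satisfies $c_0\Phi_*\le(1-\rho)/(1+\rho)\le\Phi_*$, where $c_0=0.1828\ldots$. Both constants are best possible, the upper bound is an equality for line segments, and an explicit relaxation parameter achieves the lower bound. We deduce a necessary and sufficient condition for the square-root rate to persist. We also show that the optimal parameter is unique, and characterize the optimal rate exactly through triples of eigenvalues. As an application, we bound the rate from below by a multiple of the mesh size for the damped Helmholtz equation with a variable wavenumber that is bounded away from zero and resolved by the mesh.
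\end{abstract}

\vskip 2mm
\noindent{\bf Keywords.} successive overrelaxation (SOR), complex relaxation parameter, asymptotic convergence rate, enclosing ellipse, sharp constants, damped Helmholtz equation

\vskip 2mm
\noindent{\bf Mathematics Subject Classification.} 65F10, 65N22

\section{Introduction}

Consider a linear system $A\mathbf x=\mathbf b$ with $A\in\C^{n\times n}$. Write $A=D-E-F$, with $D$ diagonal and nonsingular, $E$ strictly lower triangular, and $F$ strictly upper triangular. The Jacobi method and the successive overrelaxation (SOR) method with parameter $\omega\in\C$ have the iteration matrices
\[
\cJ=D^{-1}(E+F),\qquad \cL_\omega=(D-\omega E)^{-1}\bigl(\omega F+(1-\omega)D\bigr).
\]
We write $\sigma(B)$ for the spectrum of a matrix $B$, $\rho(B)$ for its spectral radius, and $R_\infty(B)=-\log\rho(B)$ for its asymptotic convergence rate. Our subject is the size of
\[
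\ropt=\min_{\omega\in\C}\rho(\cL_\omega)
\]
for the following class of matrices; see \cite[ch.~4]{Varga}.

\begin{definition}\label{def:co}
The matrix $A$ is consistently ordered and 2-cyclic if the characteristic polynomial of $D^{-1}(zE+z^{-1}F)$ is the same for all $z\in\C\setminus\{0\}$.
\end{definition}

\noindent The class contains the $2\times2$ block matrices whose diagonal blocks are nonsingular diagonal matrices, as well as 5-point difference matrices in the natural ordering. Taking $z=-1$ shows that $\sigma(\cJ)=-\sigma(\cJ)$. The definition also gives Young's relation \cite{Young}
\begin{equation}\label{eq:young}
\det(z^2I-\cL_\omega)=\det\bigl((z^2+\omega-1)I-\omega zD^{-1}(zE+z^{-1}F)\bigr)=\prod_{j=1}^n\bigl(z^2-\omega\mu_jz+\omega-1\bigr),
\end{equation}
where $\mu_1,\dots,\mu_n$ are the eigenvalues of $\cJ$. In particular $\rho(\cL_\omega)\ge|\omega-1|$, so the minimum defining $\ropt$ exists. It is zero exactly when $\sigma(\cJ)=\{0\}$, a trivial case that we exclude from now on.

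For a real Jacobi spectrum, the classical theory gives $1-\ropt\sim2\sqrt2\sqrt{1-\rho(\cJ)}$ as $\rho(\cJ)\to1^-$. Suppose more generally that $\sigma(\cJ)$ lies on a complex line segment $[-\tilde\mu,\tilde\mu]$ and contains its endpoints, with $\re\tilde\mu\ge0$ and $\tilde\mu\notin[1,\infty)$. The optimal parameter is then $2/(1+\sqrt{1-\tilde\mu^2})$, a formula that goes back to Kredell \cite{Kredell}. The main theorem of Hocking and Greif \cite{HG} bounds $1-\ropt$ from both sides in this case, and yields
\begin{equation}\label{eq:HG}
1-\ropt\sim2\sqrt2\,\sin(\delta/2)\sqrt{|1-\tilde\mu|}\quad\text{as }\tilde\mu\to1,\qquad\delta=|\Arg(\tilde\mu-1)|.
\end{equation}
They close by asking what happens for spectra other than line segments, and when the speed of SOR can be maintained.

For such spectra it has long been understood that choosing $\omega$ amounts to choosing an ellipse that encloses $\sigma(\cJ)$; see Kjellberg \cite{Kjellberg}, and Hu, Jackson, Janssen and Vandewalle \cite{HJJV} for complex $\omega$. This gives the rate once the best ellipse is known. Young and Eidson \cite{YE} gave an algorithm for the best real $\omega$. Manteuffel \cite{Manteuffel} solved the related problem for Chebyshev iteration with real matrices, where the optimum is determined by at most three eigenvalues. Hadjidimos and Stylianopoulos \cite{HS} showed, for a large class of inclusion sets, that semi-iterative acceleration improves on complex SOR unless the outer boundary of the set is an ellipse. Orders of convergence are also known for the closely related momentum method, with real parameters and particular shapes: Azizian et al.\ \cite{Azizian} showed that acceleration persists on thin ellipses, and Zhang and Wang \cite{ZW} found the exponent $3/2$ for certain triangles and rectangles. We are not aware of an earlier estimate of $1-\ropt$ that is correct up to absolute constants for all spectra.

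Such an estimate is our main result, Theorem~\ref{thm:main}. It applies to every matrix of our class for which SOR converges for some $\omega$. Its constants are best possible, and its upper bound is an equality throughout the convergent case of \cite{HG}. Corollary~\ref{cor:sqrt} then answers the question of Hocking and Greif. For a family of such matrices, $1-\ropt$ has the order of $\sqrt d$, where $d=\dist(1,\sigma(\cJ))$, if and only if three conditions hold uniformly: the Jacobi spectra are bounded, they are seen from the point $1$ under an angle bounded away from $\pi$, and $(\im\mu)^2=\mathcal O(d\,|1-\mu|)$ for all $\mu\in\sigma(\cJ)$.

A practical reason for going beyond segments is that the collinearity of the eigenvalues of a complex-shifted Laplacian rests on the shift being constant. Section~\ref{sec:conv} develops the general theory, and Section~\ref{sec:example} applies it to a damped Helmholtz equation in a heterogeneous medium. Section~\ref{sec:conc} mentions two remaining questions.

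\section{Convergence Analysis}\label{sec:conv}

The heart of the argument is a lemma about ellipses in the complex plane, in which no matrices appear. Square roots and arguments take their principal values unless stated otherwise.

Let $\Sigma=-\Sigma$ be a finite nonempty subset of $\C$; later it will be $\sigma(\cJ)$. For real $\theta$ put
\[
x_\theta(\mu)=\re\bigl(e^{-i\theta}(1-\mu)\bigr),\qquad
p_\theta(\mu)=x_\theta(\mu)\,x_\theta(-\mu)=\cos^2\theta-\bigl(\re(e^{-i\theta}\mu)\bigr)^2,
\]
and let
\[
\Theta=\{\theta\in(-\pi/2,\pi/2):\ x_\theta(\mu)>0\text{ for all }\mu\in\Sigma\}.
\]
Since $x_\theta(\mu)+x_\theta(-\mu)=2\cos\theta$, the set $\Theta$ consists of all directions that strictly separate $1$ from $\Sigma$. It is therefore nonempty if and only if $1\notin\conv\Sigma$. In that case, let $\phi_-\le0\le\phi_+$ be the least and greatest values of $\Arg(1-\mu)$ on $\Sigma$. Then $\Theta=(\phi_+-\pi/2,\ \phi_-+\pi/2)$, an interval with midpoint and length
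\[
\theta_0=\tfrac12(\phi_++\phi_-),\qquad\psi=\pi-(\phi_+-\phi_-).
\]
Thus $\pi-\psi$ is the angle under which $\Sigma$ is seen from $1$. For $\theta\in\Theta$ define
\[
\tau_\theta=\min_{\mu\in\Sigma}p_\theta(\mu),\qquad
\kappa_\theta=\max_{\mu\in\Sigma}\frac{|\im\mu|}{\sqrt{p_\theta(\mu)}},\qquad
\nu=\max_{\mu\in\Sigma}\frac{|1-\mu|+|1+\mu|}{2}\ \ge1,
\]
and, with the convention that division by zero gives $+\infty$,
\begin{equation}\label{eq:Phi}
\Phi(\theta)=\min\left\{\frac{\sqrt{\tau_\theta}}{\nu},\ \frac{\tau_\theta}{\kappa_\theta\cos\theta}\right\}.
\end{equation}

By an \emph{ellipse} we mean a set $\cE(u,v)=\{xu+yv:\ x,y\in\R,\ x^2+y^2\le1\}$, where $u,v\in\C$ are not both zero. Line segments are included. The semi-axes $a\ge b\ge0$ and the foci $\pm f$ satisfy
\begin{equation}\label{eq:axes}
f^2=u^2+v^2,\qquad a^2+b^2=|u|^2+|v|^2,\qquad ab=|\im(\bar uv)|,
\end{equation}
and the support function $S(\varphi)=\max_{z\in\cE}\re(e^{-i\varphi}z)$ satisfies
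\begin{equation}\label{eq:support}
S(\varphi)^2=\bigl(\re(e^{-i\varphi}u)\bigr)^2+\bigl(\re(e^{-i\varphi}v)\bigr)^2=\tfrac12\bigl(a^2+b^2+\re(e^{-2i\varphi}f^2)\bigr).
\end{equation}
If $1\notin\cE$, we set
\begin{equation}\label{eq:sqt}
s(\cE)=\sqrt{1-f^2},\qquad q(\cE)=\frac{(a+b)^2}{|1+s(\cE)|^2},\qquad t(\cE)=\frac{1-q(\cE)}{1+q(\cE)}.
\end{equation}
Here $\re s(\cE)>0$, because $1\notin[-f,f]$. Finally, let $\gamma=0.3221\ldots$ be the real root of $\gamma^3+3\gamma=1$, and let
\[
c_0=\gamma^{3/2}=0.1828\ldots.
\]

\begin{lemma}\label{lem:geom}
The following hold.
\begin{itemize}
\item[(i)] If an ellipse $\cE$ contains $\Sigma$ but not $1$, then $\theta=\Arg s(\cE)$ belongs to $\Theta$, and $0<t(\cE)\le\Phi(\theta)$.
\item[(ii)] Let $\theta\in\Theta$, $0<\tau\le\tau_\theta$ and $\kappa\ge\kappa_\theta$, and put $H=\sqrt{1-(1-\gamma)\tau/\cos^2\theta}$. Then the ellipse $\cE=\cE\bigl(H,\ iHe^{i\theta}\kappa/\sqrt\gamma\bigr)$ contains $\Sigma$ but not $1$, and
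\[
t(\cE)\ge c_0\min\left\{\sqrt\tau,\ \frac{\tau}{\kappa\cos\theta}\right\}.
\]
\item[(iii)] If $\Theta\ne\emptyset$, then $\sqrt\Phi$ is concave on $\Theta$, the maximum $\Phi_*=\max_\Theta\Phi$ exists, and $\Phi_*\le4\Phi(\theta_0)$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with some identities for confocal ellipses. Fix $f$. For $z\in\C$ put $a_z=\frac12(|z-f|+|z+f|)$ and $b_z=\sqrt{a_z^2-|f|^2}$; these are the semi-axes of the ellipse with foci $\pm f$ whose boundary passes through $z$. Let $w_1,w_2$ be the roots of $w^2-2zw+f^2$. For suitable choices of the square roots, $2(z\pm f)=(\sqrt{w_1}\pm\sqrt{w_2})^2$, so the parallelogram law gives $|w_1|+|w_2|=2a_z$. As $|w_1w_2|=|f|^2$,
\begin{equation}\label{eq:roots}
\{|w_1|,|w_2|\}=\{a_z+b_z,\ a_z-b_z\}.
\end{equation}

Now let $\cE$ be any ellipse with foci $\pm f$ and $1\notin\cE$, and abbreviate $s=s(\cE)$, $t=t(\cE)$. For $z=1$ the roots are $1\pm s$, so $|1\pm s|=a_1\pm b_1$. Hence $a_1b_1=\re s$ and $a_1^2+b_1^2=1+|s|^2$. By \eqref{eq:axes}, the confocal ellipse through $1$ is $\cE(1,is)$. It contains $\cE$, and
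\[
g:=a_1^2-a^2=b_1^2-b^2>0.
\]
Applying \eqref{eq:support} to both ellipses, we find that the support function of $\cE$ satisfies
\begin{equation}\label{eq:gap}
S(\varphi)^2+g=\cos^2\varphi+\bigl(\im(e^{-i\varphi}s)\bigr)^2\qquad\text{for all }\varphi.
\end{equation}
Define $r>0$ by $a_1+b_1=e^r(a+b)$, so that $t=\tanh r$. Confocality gives $a_1-b_1=e^{-r}(a-b)$, whence $a_1=a\cosh r+b\sinh r$ and $b_1=b\cosh r+a\sinh r$. Therefore
\begin{align*}
g&=(a^2+b^2)\sinh^2r+2ab\sinh r\cosh r,\\
a_1b_1+ab&=(a^2+b^2)\sinh r\cosh r+2ab\cosh^2r,
\end{align*}
which we record as
\begin{equation}\label{eq:two}
g=t\,(\re s+ab),\qquad g\,(1-t^2)=(a^2+b^2)t^2+2ab\,t.
\end{equation}

\vskip 2mm
\noindent\emph{Proof of claim (i).}
Let $\theta=\Arg s$ and $\mu\in\Sigma$. By \eqref{eq:gap}, $p_\theta(\mu)\ge\cos^2\theta-S(\theta)^2=g$. The two factors of $p_\theta(\mu)$ have positive sum and positive product, so both are positive. Hence $\theta\in\Theta$ and $g\le\tau_\theta$.

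Since $\mu\in\cE(1,is)$, we may write $\mu=x+iys$ with $x,y$ real and $x^2+y^2\le1$. Then $p_\theta(\mu)=(1-x^2)\cos^2\theta$ and $\im\mu=y|s|\cos\theta$. It follows that $\kappa_\theta\le|s|$, and the first identity in \eqref{eq:two} gives
\[
t\,\kappa_\theta\cos\theta\le t\re s\le g\le\tau_\theta.
\]
For the other term of \eqref{eq:Phi}, observe that
\[
\left(\frac{|1-\mu|+|1+\mu|}{2}\right)^2=\frac{1+|\mu|^2+|1-\mu^2|}{2}=\max_\varphi\Bigl[\cos^2\varphi+\bigl(\im(e^{-i\varphi}\mu)\bigr)^2\Bigr].
\]
By \eqref{eq:gap} and \eqref{eq:support}, the bracket is at most $g+S(\varphi)^2+S(\varphi+\pi/2)^2=g+a^2+b^2$. The second identity in \eqref{eq:two} now gives
\[
\nu^2t^2\le(g+a^2+b^2)t^2\le g\le\tau_\theta.
\]

\vskip 2mm
\noindent\emph{Proof of claim (ii).}
Put $\epsilon=\tau/\cos^2\theta\in(0,1]$, so that $H^2=1-(1-\gamma)\epsilon$. Write $\mu\in\Sigma$ as $\mu=\ell+ie^{i\theta}m$ with $\ell,m$ real. Then $p_\theta(\mu)=(1-\ell^2)\cos^2\theta$ and $\im\mu=m\cos\theta$, so
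\[
1-\ell^2\ge\epsilon,\qquad m^2\le\kappa^2(1-\ell^2).
\]
If $\kappa>0$, these give $\ell^2+\gamma m^2/\kappa^2\le1-(1-\gamma)(1-\ell^2)\le H^2$. If $\kappa=0$, they give $m=0$ and $\ell^2\le H^2$. In both cases $\mu\in\cE$. Moreover $S(\theta)=H\cos\theta<\cos\theta$, so $1\notin\cE$. From \eqref{eq:gap} and \eqref{eq:axes},
\[
g\ge(1-H^2)\cos^2\theta,\qquad a^2+b^2=H^2\Bigl(1+\frac{\kappa^2}{\gamma}\Bigr),\qquad ab=\frac{H^2\kappa\cos\theta}{\sqrt\gamma}.
\]

The function $P(x)=g(1-x^2)-(a^2+b^2)x^2-2abx$ is strictly decreasing for $x\ge0$, and it vanishes at $t$ by \eqref{eq:two}. It thus suffices to prove $P(t_0)\ge0$, where $t_0$ is the asserted lower bound. By the definition of $t_0$,
\[
U:=\frac{\kappa t_0}{\sqrt\gamma\cos\theta}\le\gamma\epsilon,\qquad V:=\frac{t_0^2}{\cos^2\theta}\le\gamma^3\epsilon.
\]
Using $t_0^2\le V<1$, we obtain
\begin{align*}
\frac{P(t_0)}{\cos^2\theta}&\ge(1-H^2)(1-V)-H^2(V+2U+U^2)=1-V-H^2(1+U)^2\\
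&\ge1-\gamma^3\epsilon-\bigl(1-(1-\gamma)\epsilon\bigr)(1+\gamma\epsilon)^2\\
&=(1-3\gamma-\gamma^3)\,\epsilon+\gamma(2-3\gamma)\,\epsilon^2+\gamma^2(1-\gamma)\,\epsilon^3.
\end{align*}
The first coefficient is zero and the other two are positive.

\vskip 2mm
\noindent\emph{Proof of claim (iii).}
On $\Theta$ the functions $\theta\mapsto x_\theta(\pm\mu)$ are positive solutions of $x''=-x$, so they are concave. Their geometric mean is $\sqrt{p_\theta(\mu)}$ and their harmonic mean is $p_\theta(\mu)/\cos\theta$. Both means are jointly concave and increasing in each argument, so these two functions of $\theta$ are concave. Taking minima over $\mu$ shows that $\sqrt{\tau_\theta}$ and $\tau_\theta/\cos\theta$ are concave, and so is $1/\kappa_\theta$ unless $\Sigma\subset\R$.

Now $\sqrt\Phi$ is the minimum of the square root of $\sqrt{\tau_\theta}/\nu$ and the geometric mean of $\tau_\theta/\cos\theta$ and $1/\kappa_\theta$, the latter term being absent if $\Sigma\subset\R$. Hence $\sqrt\Phi$ is concave. It is positive and continuous, and it tends to zero at both ends of $\Theta$ because $\tau_\theta$ does, so its maximum is attained. Finally, for every $\theta\in\Theta$,
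\[
2\sqrt{\Phi(\theta_0)}\ge\sqrt{\Phi(\theta)}+\sqrt{\Phi(2\theta_0-\theta)}\ge\sqrt{\Phi(\theta)}.\qedhere
\]
\end{proof}

\noindent The next lemma connects this geometry to SOR. Its first part is the known correspondence between parameters and ellipses (cf.\ \cite{Kjellberg,HJJV}), for which we include the short proof. Its second part is in the spirit of Rantzer's convex directions for stable polynomials \cite{Rantzer}.

\begin{lemma}\label{lem:sor}
Let $A$ be consistently ordered and 2-cyclic, with $\Sigma=\sigma(\cJ)\ne\{0\}$.
\begin{itemize}
\item[(i)] If an ellipse $\cE$ contains $\Sigma$ but not $1$, then $\omega=2/(1+s(\cE))$ satisfies $\rho(\cL_\omega)\le q(\cE)<1$. Every $\omega$ with $\rho(\cL_\omega)<1$ arises in this way from an ellipse with $\rho(\cL_\omega)=q(\cE)$.
\item[(ii)] For $0<q<1$, the set $\{1/\omega:\rho(\cL_\omega)<q\}$ is convex. If $\ropt<1$, the optimal parameter $\omega_{\rm opt}$ is unique, and it is the only local minimizer of $\rho(\cL_\omega)$ with $\rho(\cL_\omega)<1$.
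\end{itemize}
\end{lemma}

\begin{proof}
Write $\omega\neq0$ as $2/(1+s)$. By \eqref{eq:young}, the eigenvalues of $\cL_\omega$ are the squares of the roots of
\begin{equation}\label{eq:quad}
(1+s)z^2-2\mu z+(1-s),\qquad\mu\in\Sigma.
\end{equation}

\noindent\emph{Proof of claim (i).}
Suppose $\re s>0$, and let $f^2=1-s^2$. Substituting $w=(1+s)z$ in \eqref{eq:quad} and using \eqref{eq:roots}, we get
\[
\rho(\cL_\omega)=\max_{\mu\in\Sigma}\frac{(a_\mu+b_\mu)^2}{|1+s|^2},\qquad|1+s|=a_1+b_1.
\]
This proves the first assertion. Conversely, $\rho(\cL_\omega)<1$ implies $|\omega-1|<1$, that is, $\re s>0$. By the last display, the smallest ellipse with foci $\pm f$ that contains $\Sigma$ excludes $1$ and gives equality.

\vskip 2mm
\noindent\emph{Proof of claim (ii).}
The Schur--Cohn criterion \cite[\S6.8]{Henrici} states that both roots of $\beta_2z^2+\beta_1z+\beta_0$, with $\beta_2\ne0$, lie in the open unit disk if and only if $|\bar\beta_2\beta_1-\beta_0\bar\beta_1|<|\beta_2|^2-|\beta_0|^2$. Apply it to \eqref{eq:quad} with $z$ replaced by $\sqrt q\,z$. We find that $\rho(\cL_\omega)<q$ if and only if $G_q(s,\mu)<0$ for all $\mu\in\Sigma$, where
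\begin{equation}\label{eq:G}
G_q(s,\mu)=|1-s|^2-q^2|1+s|^2+2\sqrt q\,\bigl|q(1+\bar s)\mu-(1-s)\bar\mu\bigr|.
\end{equation}
The value $s=-1$, which corresponds to no $\omega$, has $G_q>0$. As a function of $s\in\C\cong\R^2$, $G_q$ is the sum of $(1-q^2)|s|^2$, an affine function, and the norm of an affine map. It is therefore strictly convex. Since $1/\omega=(1+s)/2$, the first assertion follows.

Suppose that $\omega_1\ne\omega_2$ and $\rho(\cL_{\omega_2})\le\rho(\cL_{\omega_1})=q<1$; note that $q>0$. Let $s_1,s_2$ be the corresponding values of $s$. Then $G_{q'}(s_j,\mu)<0$ for all $q'\in(q,1)$, so $G_q(s_j,\mu)\le0$. By strict convexity, $G_q(\cdot,\mu)<0$ on the open segment from $s_1$ to $s_2$, for every $\mu\in\Sigma$. Hence $\omega_1$ is not a local minimizer, which proves the remaining assertions.
\end{proof}

\noindent The two lemmas combine to give our main result.

\begin{theorem}\label{thm:main}
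Let $A$ be consistently ordered and 2-cyclic, with $\Sigma=\sigma(\cJ)\ne\{0\}$. If $1\in\conv\Sigma$, then $\rho(\cL_\omega)\ge1$ for all $\omega\in\C$. If $1\notin\conv\Sigma$, let $\Phi$ be given by \eqref{eq:Phi} and $\Phi_*=\max_\Theta\Phi$. Then the following hold.
\begin{itemize}
\item[(i)] We have $\Phi(\theta_0)\le\Phi_*\le4\Phi(\theta_0)$ and
\begin{equation}\label{eq:main}
c_0\,\Phi_*\ \le\ \frac{1-\ropt}{1+\ropt}\ \le\ \Phi_*.
\end{equation}
Neither of the constants $c_0$ and $1$ in \eqref{eq:main} can be improved.
\item[(ii)] For $\theta\in\Theta$, $0<\tau\le\tau_\theta$ and $\kappa\ge\kappa_\theta$, the parameter
\begin{equation}\label{eq:omega}
\hat\omega=\frac{2}{1+\sqrt{1-\hat\mu^2}},\qquad\hat\mu^2=\left(1-\frac{(1-\gamma)\tau}{\cos^2\theta}\right)\left(1-\frac{e^{2i\theta}\kappa^2}{\gamma}\right),
\end{equation}
satisfies
\[
\frac{1-\rho(\cL_{\hat\omega})}{1+\rho(\cL_{\hat\omega})}\ge c_0\min\left\{\sqrt\tau,\ \frac{\tau}{\kappa\cos\theta}\right\}.
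\]
For $\tau=\tau_\theta$ and $\kappa=\kappa_\theta$, the right-hand side is at least $c_0\Phi(\theta)$.
\item[(iii)] If $\pm\tilde\mu\in\Sigma\subseteq[-\tilde\mu,\tilde\mu]$ and $\re\tilde\mu\ge0$, then $\psi=|\Arg(\tilde\mu-1)|-|\Arg(\tilde\mu+1)|$ and
\begin{equation}\label{eq:segment}
\frac{1-\ropt}{1+\ropt}=\Phi_*=\Phi(\theta_0)=\frac{2\sin(\psi/2)\sqrt{|1-\tilde\mu^2|}}{|1-\tilde\mu|+|1+\tilde\mu|}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Write $\topt=(1-\ropt)/(1+\ropt)$. If $\rho(\cL_\omega)<1$, then Lemmas \ref{lem:sor}(i) and \ref{lem:geom}(i) show that $\theta=\Arg(2/\omega-1)$ lies in $\Theta$ and that
\begin{equation}\label{eq:each}
\frac{1-\rho(\cL_\omega)}{1+\rho(\cL_\omega)}\le\Phi(\theta).
\end{equation}
This proves the assertion for $1\in\conv\Sigma$, where $\Theta$ is empty, and the upper bound in \eqref{eq:main}. By \eqref{eq:axes}, the ellipse of Lemma~\ref{lem:geom}(ii) has $f^2=\hat\mu^2$. Lemma~\ref{lem:sor}(i) therefore gives (ii), and with it the lower bound in \eqref{eq:main}. The comparison of $\Phi_*$ with $\Phi(\theta_0)$ is Lemma~\ref{lem:geom}(iii).

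For (iii), take $\cE=\cE(\tilde\mu,0)=[-\tilde\mu,\tilde\mu]$. The extreme values of $\Arg(1-\mu)$ on $\cE$ are $\Arg(1\pm\tilde\mu)$, and they lie on opposite sides of zero. This gives the formula for $\psi$ and shows that $\Arg s(\cE)=\theta_0$. By convexity, the maximum defining $\nu$ is attained at $\pm\tilde\mu$, so $\nu^2=a_1^2=a^2+g$. As $b=0$, \eqref{eq:two} gives $t(\cE)=\sqrt g/\nu$. By \eqref{eq:gap}, $\tau_\theta=\cos^2\theta-S(\theta)^2\le g$, with equality at $\theta_0$. Hence $\Phi_*\le t(\cE)$. We also know that $t(\cE)\le\Phi(\theta_0)\le\Phi_*$ and $t(\cE)\le\topt\le\Phi_*$, so all these numbers are equal. Since $g=p_{\theta_0}(\tilde\mu)=|1-\tilde\mu^2|\sin^2(\psi/2)$, we obtain \eqref{eq:segment}. In particular the constant $1$ in \eqref{eq:main} is attained.

It remains to show that $c_0$ is best possible. Every finite nonempty symmetric set is the Jacobi spectrum of a matrix $\left[\begin{smallmatrix}I&-M\\-M&I\end{smallmatrix}\right]$ with $M$ diagonal. For $0<\epsilon<1$, take the four points
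\[
\Sigma=\{\pm\sqrt{1-\epsilon}\pm i\epsilon\}.
\]
At $\theta=0$ we have $\tau_0=\epsilon$ and $\kappa_0=\sqrt\epsilon$, and $\nu\le1+\epsilon$. Thus $\Phi_*\ge\sqrt\epsilon/(1+\epsilon)$.

Because $\Sigma$ is closed under conjugation, $\rho(\cL_{\bar\omega})=\rho(\cL_\omega)$, and uniqueness forces $\omega_{\rm opt}$ to be real. The ellipse that Lemma~\ref{lem:sor}(i) associates with $\omega_{\rm opt}$ then has real $f^2$, so its axes lie along the coordinate axes. Let $X$ and $Y$ be its horizontal and vertical semi-axes. It contains $\Sigma$ but not $1$, so $g=1-X^2=\lambda\epsilon$ for some $\lambda\in(0,1)$. The inclusion $(1-\epsilon)/X^2+\epsilon^2/Y^2\le1$ gives $Y^2\ge\epsilon X^2/(1-\lambda)$. By \eqref{eq:two},
\[
\lambda\epsilon\ge X^2\topt^2+2XY\topt\ge(1-\epsilon)\left(\topt^2+2\topt\sqrt{\frac{\epsilon}{1-\lambda}}\right).
\]
With $x=(1-\epsilon)\topt/\sqrt\epsilon$, the inequality of arithmetic and geometric means now yields
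\[
1\ge x^2+(1-\lambda)+\frac{2x}{\sqrt{1-\lambda}}\ge x^2+3x^{2/3}.
\]
Hence $x^{2/3}\le\gamma$, that is, $x\le c_0$. We conclude that $\topt/\Phi_*\le c_0(1+\epsilon)/(1-\epsilon)$, and let $\epsilon\to0$.
\end{proof}

\begin{remark}
Since $\topt\le1-\ropt\le2\topt$, Theorem~\ref{thm:main} determines $1-\ropt$ up to absolute constants by the closed expression $\Phi(\theta_0)$. In the setting of (iii), we have $|\Arg(\tilde\mu+1)|\le|\im\tilde\mu|\le\delta|1-\tilde\mu|$, so $\psi/\delta\to1$ as $\tilde\mu\to1$, and \eqref{eq:segment} gives \eqref{eq:HG}. For segments, the rate is given by the first term of \eqref{eq:Phi}. The second term measures the additional cost that can arise when the eigenvalues leave the line.
\end{remark}

\noindent We can now say exactly when the square root in \eqref{eq:HG} survives. Let $d=\dist(1,\Sigma)$. For $\theta\in\Theta$ we have
\begin{equation}\label{eq:pbound}
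p_\theta(\mu)\le2x_\theta(\mu)\cos\theta,\qquad\text{and hence}\qquad\tau_\theta\le2d\cos\theta.
\end{equation}
So $1-\ropt\le2\sqrt{2d}$ for every spectrum, and only the reverse inequality is in question.

\begin{corollary}\label{cor:sqrt}
Consider any family of matrices that satisfy the assumptions of Theorem~\ref{thm:main} with $1\notin\conv\Sigma$. The following are equivalent.
\begin{itemize}
\item[(a)] There is $c>0$ such that $1-\ropt\ge c\sqrt d$ for every matrix in the family.
\item[(b)] There is $K\ge1$ such that every matrix in the family satisfies
\[
\rho(\cJ)\le K,\qquad\psi\ge1/K,\qquad(\im\mu)^2\le K\,d\,|1-\mu|\quad\text{for all }\mu\in\Sigma.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Assume (b), and put $\chi=\sin(\psi/2)$. For $\mu\in\Sigma$ we have $|\Arg(1\pm\mu)-\theta_0|\le(\pi-\psi)/2$, and the larger of $|1\pm\mu|$ is at least $1$. Therefore
\[
p_{\theta_0}(\mu)\ge\chi^2|1-\mu|\,|1+\mu|\ge\chi^2\min_\pm|1\pm\mu|.
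\]
This gives $\tau_{\theta_0}\ge\chi^2d$ and, applying the last condition of (b) to $\pm\mu$, also $\kappa_{\theta_0}^2\le Kd/\chi^2$. As $\nu\le1+K$, we obtain $\Phi(\theta_0)\ge\chi^3\sqrt d/(1+K)$, and (a) follows.

Assume (a), and put $\varepsilon=c/2$. For each matrix there is $\theta\in\Theta$ with $\Phi(\theta)\ge\varepsilon\sqrt d$. Together with \eqref{eq:pbound}, this gives
\[
\tau_\theta\ge\varepsilon^2d,\qquad\rho(\cJ)\le\nu\le\frac{\sqrt2}{\varepsilon},\qquad\cos\theta\ge\frac{\varepsilon^2}{2},\qquad\kappa_\theta\le\frac{2\sqrt d}{\varepsilon}.
\]
Fix $\mu\in\Sigma$ and let $x=x_\theta(\mu)$. Then
\[
(\im\mu)^2\le\kappa_\theta^2\,p_\theta(\mu)\le8\varepsilon^{-2}d\,x\le8\varepsilon^{-2}d\,|1-\mu|,
\]
which is the third condition of (b). Since $\varepsilon^2d\le\tau_\theta\le2x$, the same chain gives $|\im\mu|\le4x/\varepsilon^2$. From the identity $(1-\mu)\cos\theta=x-ie^{i\theta}\im\mu$ we infer
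\[
\cos\bigl(\Arg(1-\mu)-\theta\bigr)=\frac{x}{|1-\mu|}\ge\frac{\cos\theta}{1+4\varepsilon^{-2}}\ge\frac{\varepsilon^4}{2\varepsilon^2+8}.
\]
This holds for all $\mu\in\Sigma$, so $\psi\ge2\arcsin\bigl(\varepsilon^4/(2\varepsilon^2+8)\bigr)$.
\end{proof}

\noindent When these conditions fail, the loss is still limited in terms of the distance from $1$ to the convex hull. The extreme exponent $3/2$ below is the one that Zhang and Wang \cite{ZW} found for the momentum method on particular regions.

\begin{corollary}\label{cor:range}
Under the assumptions of Theorem~\ref{thm:main}, suppose that $\Delta=\dist(1,\conv\Sigma)>0$. Then
\[
\frac{c_0}{2\nu}\,\Delta^{3/2}\le1-\ropt\le\frac{2\sqrt2}{\nu}\,\Delta^{1/2}.
\]
For each $\beta\in[\frac12,\frac32]$ there is a family with $\nu\le2$ and $\Delta\to0$ for which $(1-\ropt)/\Delta^\beta$ stays between two positive constants.
\end{corollary}

\begin{proof}
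For $\theta\in\Theta$, the minimum of the affine function $x_\theta$ over $\Sigma$ equals its minimum over $\conv\Sigma$, which is at most $\Delta$. By \eqref{eq:pbound}, $\tau_\theta\le2\Delta$, and the upper bound follows.

For the lower bound, let $e^{i\theta}$ point from the nearest point of $\conv\Sigma$ towards $1$. Then $x_\theta\ge\Delta$ on $\conv\Sigma$, and in particular $\cos\theta=x_\theta(0)\ge\Delta$. The larger of $x_\theta(\pm\mu)$ is at least $\cos\theta$, so $\tau_\theta\ge\Delta\cos\theta\ge\Delta^2$. Further, for $\mu\in\Sigma$,
\[
|\im\mu|=\bigl|\re(e^{-i\theta}\mu)\sin\theta+\im(e^{-i\theta}\mu)\cos\theta\bigr|\le(1+|\mu|)\cos\theta\le2\nu\cos\theta,
\]
so $\kappa_\theta\le2\nu/\sqrt\Delta$. Hence $\Phi(\theta)\ge\Delta^{3/2}/(2\nu)$.

For the last assertion take $\Sigma=\{\pm(1-\Delta)\pm i\Delta^{3/2-\beta}\}$. As before, $\omega_{\rm opt}$ is real, so \eqref{eq:main} and \eqref{eq:each} give $c_0\Phi(0)\le\topt\le\Phi(0)$. Here $\tau_0=\Delta(2-\Delta)$ and $\tau_0/\kappa_0=(2-\Delta)^{3/2}\Delta^\beta$, so $\Phi(0)$ has the order of $\Delta^\beta$.
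\end{proof}

\noindent The convexity in Lemma~\ref{lem:sor} also leads to an exact, though less explicit, description of $\ropt$ in which $\omega$ does not appear.

\begin{theorem}\label{thm:exact}
Let $A$ be consistently ordered and 2-cyclic, with $\Sigma=\sigma(\cJ)\ne\{0\}$, and let $r>0$. Then $\ropt\ge e^{-2r}$ if and only if there are $\mu_1,\mu_2,\mu_3\in\Sigma$ (not necessarily distinct), points $z_1,z_2,z_3\in\cE(\cosh r,i\sinh r)$, and weights $w_1,w_2,w_3\ge0$ with sum $1$, such that
\begin{equation}\label{eq:dual}
1+\Bigl|\sum_{j=1}^3w_j\mu_jz_j\Bigr|^2\le2\re\sum_{j=1}^3w_j\mu_j\bar z_j.
\end{equation}
\end{theorem}

\begin{proof}
Let $q=e^{-2r}$. By the criterion preceding \eqref{eq:G}, $\ropt\ge q$ if and only if the planar convex sets $\{s:G_q(s,\mu)<0\}$, $\mu\in\Sigma$, have no common point. By Helly's theorem, this holds if and only if some $\mu_1,\mu_2,\mu_3\in\Sigma$ satisfy
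\begin{equation}\label{eq:helly}
\inf_{s\in\C}\ \max_{j}\,G_q(s,\mu_j)\ge0.
\end{equation}
Writing the modulus in \eqref{eq:G} as $|w|=\max_\varphi\re(e^{-i\varphi}w)$ and setting $\zeta=r+i\varphi$, we get
\[
\frac{G_q(s,\mu)}{2q}=(1+|s|^2)\sinh2r-2\re s\,\cosh2r+2\max_\varphi\re\bigl[\mu(\bar s\cosh\zeta-\sinh\zeta)\bigr].
\]
The point $z=\cosh\zeta$ traces the boundary of $\mathcal B=\cE(\cosh r,i\sinh r)$, and $\bar z=\cosh(2r-\zeta)=z\cosh2r-\sinh\zeta\sinh2r$. In terms of $\xi=\cosh2r-s\sinh2r$, we therefore have
\[
\frac{\sinh2r}{2q}\,G_q(s,\mu)=|\xi|^2-1+2\max_{z\in\mathcal B}\re\bigl(\mu\bar z-\bar\xi\mu z\bigr).
\]
Let $\mathcal K\subset\C^2$ be the set of all pairs $(X,Y)=\sum_jw_j(\mu_jz_j,\mu_j\bar z_j)$, with $w_j$ and $z_j$ as in the statement. It is the convex hull of three compact convex sets, so it is compact. Condition \eqref{eq:helly} reads
\[
\inf_{\xi\in\C}\ \max_{(X,Y)\in\mathcal K}\bigl[\,|\xi|^2-1+2\re(Y-\bar\xi X)\bigr]\ge0.
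\]
The bracket is continuous, convex in $\xi$, and affine in $(X,Y)$ on a compact convex set. By the minimax theorem \cite{Sion}, the infimum and the maximum may be exchanged. The infimum over $\xi$ equals $2\re Y-1-|X|^2$, and \eqref{eq:dual} results.
\end{proof}

\section{Example: damped Helmholtz equation with a variable wavenumber}\label{sec:example}

We take the model problem
\[
-\nabla^2u-(1-i\alpha)k(\vec x)^2u=f(\vec x)
\]
on the unit square with Dirichlet conditions. It is discretized by the 5-point formula on an $N\times N$ grid, with $N\ge2$ and $h=1/(N+1)$, in the natural or red-black ordering. For constant $k$ the Jacobi eigenvalues are known explicitly and are collinear, and Hocking and Greif \cite{HG} obtain the rate $\alpha kh/\sqrt2$ in the regime $\alpha,h\ll1$, $k^2\gg2\pi^2$. For variable $k$ that computation is unavailable. We assume only that
\begin{equation}\label{eq:helmass}
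0<\alpha\le1,\qquad0<k_{\min}\le k(\vec x)\le k_{\max},\qquad k_{\max}h\le\pi/5,
\end{equation}
the last condition being the mesh restriction used in \cite{HG}. No smoothness of $k$ is needed.

\begin{theorem}\label{thm:helm}
Assume \eqref{eq:helmass}, and let $\hat\omega=2/(1+\sqrt{1-\hat\mu^2})$, where
\[
\hat\mu^2=\bigl(1-0.475\,(1-\gamma)k_{\min}^2h^2\bigr)\left(1-\frac{\alpha+2i}{\alpha-2i}\cdot\frac{k_{\max}^2h^2}{\gamma}\right).
\]
Then
\[
R_\infty(\cL_{\omega_{\rm opt}})\ge R_\infty(\cL_{\hat\omega})\ge\frac{\alpha\,k_{\min}^2\,h}{13\,k_{\max}}.
\]
\end{theorem}

\begin{proof}
After scaling by $h^2$ we have $A=D-W$. Here $W$ is the adjacency matrix of the grid, $D=4I-(1-i\alpha)h^2Q$, and $Q$ is the diagonal matrix of the grid values of $k^2$. The diagonal entries of $D$ have arguments in $(0,\pi/4)$, so the trace of $\cJ^2$ has positive real part and $\Sigma\ne\{0\}$.

Let $\mu\in\Sigma$, with $Wv=\mu Dv$ and $\|v\|_2=1$. Since $W$ is real symmetric and $\|W\|_2\le4$,
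\[
\mu=\frac{v^*Wv}{v^*Dv}=\frac{x}{1-y+i\alpha y},\qquad-1\le x\le1,\qquad\frac{k_{\min}^2h^2}{4}\le y\le\frac{k_{\max}^2h^2}{4}<0.099.
\]
Choose $\theta=\arctan(2/\alpha)$, so that $\cos^2\theta\ge\alpha^2/5$. Then
\[
\frac{|\re(e^{-i\theta}\mu)|}{\cos\theta}=\frac{|x|(1-3y)}{(1-y)^2+\alpha^2y^2}\le1-y,
\]
because $1-3y\le(1-y)^3$. Hence $\theta\in\Theta$ and $p_\theta(\mu)\ge y(2-y)\cos^2\theta\ge1.9\,y\cos^2\theta$. Also $|\im\mu|\le\alpha y/(1-y)^2$, and therefore
\[
\frac{(\im\mu)^2}{p_\theta(\mu)}\le\frac{5y}{(1-y)^4(2-y)}\le4y,
\]
where we used $0.901^4\cdot1.901>5/4$. Theorem~\ref{thm:main}(ii) thus applies with
\[
\tau=0.475\,k_{\min}^2h^2\cos^2\theta,\qquad\kappa=k_{\max}h,
\]
and \eqref{eq:omega} is the parameter in the statement. For these values, $\tau/(\kappa\cos\theta)\le\sqrt\tau$. Since $-\log\rho\ge2(1-\rho)/(1+\rho)$ for $0<\rho\le1$,
\[
R_\infty(\cL_{\hat\omega})\ge\frac{2c_0\tau}{\kappa\cos\theta}\ge\frac{0.95\,c_0}{\sqrt5}\cdot\frac{\alpha k_{\min}^2h}{k_{\max}},
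\]
and $0.95\,c_0/\sqrt5>0.0776>1/13$.
\end{proof}

\noindent When the contrast $k_{\max}/k_{\min}$ is bounded, this guarantee has the same order in $\alpha$, $k$ and $h$ as the constant-coefficient rate. The parameter that achieves it depends only on $\alpha$, $h$, $k_{\min}$ and $k_{\max}$, so no eigenvalue has to be computed.

\section{Concluding remarks}\label{sec:conc}

For consistently ordered 2-cyclic matrices, the estimate of Hocking and Greif \cite{HG} for line segments extends to all nonzero Jacobi spectra for which SOR can converge, with sharp absolute constants. The phase $\delta$ in their result is replaced by the angle $\psi$. A second effect, measured by $\kappa_\theta$, appears when the eigenvalues are not collinear. For bounded spectra, the rate can then have any order between the powers $1/2$ and $3/2$ of the distance from $1$ to the convex hull.

All our statements concern spectral radii. They do not control the transient behavior of the iteration when $\cL_\omega$ is far from normal, and it would be useful to have norm estimates of comparable precision. Another question is whether \eqref{eq:main} has an analogue for $p$-cyclic matrices with $p\ge3$, where the relevant level curves are no longer ellipses.

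\begin{thebibliography}{99}

\bibitem{Azizian}
W.~Azizian, D.~Scieur, I.~Mitliagkas, S.~Lacoste-Julien, and G.~Gidel.
Accelerating smooth games by manipulating spectral shapes.
In \emph{Proceedings of AISTATS}, 2020. arXiv:2001.00602.

\bibitem{HS}
A.~Hadjidimos and N.~S. Stylianopoulos.
Optimal semi-iterative methods for complex SOR with results from potential theory.
\emph{Numer. Math.}, 103:591--610, 2006.

\bibitem{Henrici}
P.~Henrici.
\emph{Applied and Computational Complex Analysis}, Vol.~1.
Wiley, 1974.

\bibitem{HG}
L.~R. Hocking and C.~Greif.
Convergence analysis of optimal SOR for a class of consistently ordered 2-cyclic matrices with complex spectra.
arXiv:2508.02052, 2025.

\bibitem{HJJV}
M.~Hu, K.~Jackson, J.~Janssen, and S.~Vandewalle.
Remarks on the optimal convolution kernel for CSOR waveform relaxation.
\emph{Adv. Comput. Math.}, 7:135--156, 1997.

\bibitem{Kjellberg}
G.~Kjellberg.
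On the convergence of successive over-relaxation applied to a class of linear systems of equations with complex eigenvalues.
\emph{Ericsson Technics}, 2:245--258, 1958.

\bibitem{Kredell}
B.~Kredell.
On complex successive overrelaxation.
\emph{BIT}, 2:143--152, 1962.

\bibitem{Manteuffel}
T.~A. Manteuffel.
The Tchebychev iteration for nonsymmetric linear systems.
\emph{Numer. Math.}, 28:307--327, 1977.

\bibitem{Rantzer}
A.~Rantzer.
Stability conditions for polytopes of polynomials.
\emph{IEEE Trans. Automat. Control}, 37:79--89, 1992.

\bibitem{Sion}
M.~Sion.
On general minimax theorems.
\emph{Pacific J. Math.}, 8:171--176, 1958.

\bibitem{Varga}
R.~S. Varga.
\emph{Matrix Iterative Analysis}.
Springer, second edition, 2000.

\bibitem{Young}
D.~M. Young.
Iterative methods for solving partial difference equations of elliptic type.
\emph{Trans. Amer. Math. Soc.}, 76:92--111, 1954.

\bibitem{YE}
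D.~M. Young and H.~D. Eidson.
On the determination of the optimum relaxation factor for the SOR method when the eigenvalues of the Jacobi method are complex.
Report CNA-1, Center for Numerical Analysis, University of Texas at Austin, 1970.

\bibitem{ZW}
G.~Zhang and Y.~Wang.
On the suboptimality of negative momentum for minimax optimization.
In \emph{Proceedings of AISTATS}, 2021. arXiv:2008.07459.

\end{thebibliography}

\end{document}
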